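# How Precisely Can the Source Sample Size Be Chosen? Cube-root Asymptotics for Transfer in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of deciding how many source samples to pool with a target dataset. Yang, Zhang, Wu, Ré and Su showed that under model shift, the limiting risk of pooled least squares can be U-shaped in the source sample size. They proposed to find its minimum by adding source data until validation performance drops. We determine how well this method, or any other, can do in the setting of their motivating example: isotropic Gaussian covariates, Gaussian noise and model shift, sample sizes proportional to the dimension $p$, and a U-shaped limit.

The best source sample size fluctuates on the scale $p^{2/3}$ and follows Chernoff's distribution. With $O(p)$ validation samples, the smallest possible expected regret against this best size is asymptotic to an explicit positive constant times $p^{-2/3}$. Among batch sizes $o(p)$, progressive training has regret of this order in probability exactly when the batch size is of order $p^{2/3}$. With batches of size $O(\log p)$, it loses a constant fraction of the benefit of transfer, even when given the exact risk. The main ingredient is a coupling of the whole risk path with a random walk that has explicit independent increments.

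## 1 Introduction

If some source data help a target task and too much of it hurts, how accurately can one find the right amount? Yang et al. (2021) computed the high-dimensional limit of the risk of hard parameter sharing (HPS) for two linear regression tasks. For a range of model shifts, this limit first falls and then rises with the source sample size. Their *progressive training* procedure therefore adds source data in batches and stops when validation performance first gets worse. They observe that on their risk curves it ends at the minimum.

A learner, however, sees one sequence of samples, and the risk along this sequence is random. It is uniformly close to its limit. But the location of its minimum and the signs of its increments depend on finer information, and the limit does not provide it.

This paper supplies that information. We use it to prove a lower bound, with the exact constant, for every method of choosing the source sample size, and to find where progressive training stops.

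### 1.1 Setup and motivating examples

There are $n_2$ target samples with model vector $\beta^{(2)}\in\mathbb R^p$ and a sequence of $N$ source samples with model vector $\beta^{(1)}$. Covariates are standard Gaussian. Let $\hat\beta_n$ be the least squares fit to the target samples and the first $n$ source samples. This is HPS with equal prediction heads, the form adopted in Yang et al. (2025). Its excess risk is

$$L_n=\|\hat\beta_n-\beta^{(2)}\|^2 .$$

Let $V_n$ be its mean squared error on a separate target validation set. We measure a choice $\hat n$ by its *regret*

$$\mathrm{Reg}(\hat n)=L_{\hat n}-\min_{0\le n\le N}L_n .$$

Progressive training with batch size $b$ returns the first $T\in\{b,2b,\dots\}$ with $V_T>V_{T-b}$. If there is none, it returns the largest multiple of $b$ not exceeding $N$. This is Algorithm 1 of Yang et al. (2021), with exact least squares at each stage and no accuracy threshold.

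As a motivating example, take the parameters of their Figure 1: $n_2=3p$, noise level $\sigma=1/2$, and model shift $\mu=0.3$. The limiting risk falls from $0.125$ at $n=0$ to about $0.102$ at $n\approx2p$. One might expect finer batches to locate this minimum more accurately. Yet with $b=\lceil100\log p\rceil$, the procedure gains nothing from the source as $p\to\infty$, even if it observes $L_n$ itself.

### 1.2 Summary of results

All results hold under Assumption 2.1: Gaussian data, no covariate shift, a Gaussian random model shift, proportional sample sizes, and a U-shaped limiting risk.

- Our first result describes the risk path. Theorem 3.1 couples its increments with independent random variables. As a consequence, the best source sample size has a Chernoff limit on the scale $p^{2/3}$ (Theorem 3.2).
- Our second result is the lower bound. For a validation set of size $\lfloor\nu p\rfloor$, Theorem 4.1 gives the exact positive limit of $p^{2/3}\inf_{\hat n}\mathbb E\,\mathrm{Reg}(\hat n)$. The infimum is over all rules, which may also use $\beta^{(1)}$ and the noise and shift levels. The order $p^{-2/3}$ remains a lower bound for stopping rules that observe the exact risk (Proposition 4.3).
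- Our third result, Theorem 5.1, gives the order in probability of the regret of progressive training.

| Batch size | Regret |
|---|---|
| $b=O(\log p)$ | $1$ |
| $\log p\ll b\ll p^{2/3}$ | $b^{-1}\log(p/b^{3/2})$ |
| $b\asymp p^{2/3}$ | $p^{-2/3}$ |
| $p^{2/3}\ll b\ll p$ | $(b/p)^2$ |

We also find how large the validation set must be for its minimizer to beat the minimizer of the limiting risk (Proposition 4.2).

### 1.3 Related work

**Transfer learning theory.** The closest work is Yang et al. (2021, 2025). The limiting curve (2.2) and the progressive procedure are theirs. Their risk estimate has error about $p^{-1/2}$, which exceeds the optimal regret and can locate the best sample size only to within about $p^{3/4}$. Song et al. (2026) and Kim et al. (2025) optimize sample sizes in risk formulas for interpolators. Cherkaoui et al. (2025) select source data adaptively to obtain positive transfer in linear models. We are not aware of an earlier limit law or regret lower bound for the realized best source sample size.

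**Tuning and stopping.** Hall and Marron (1987) and Hall and Johnstone (1992) asked how well one can estimate the smoothing parameter that minimizes the *realized* loss. Theorem 4.1 answers the analogous question for the source sample size. Blanchard et al. (2018) prove lower bounds for stopping rules in truncated SVD estimation.

**Probabilistic tools.** Cube-root limits for a parabola perturbed by Brownian motion go back to Chernoff (1964), and we follow the localization argument of Kim and Pollard (1990). The logarithmic batch threshold has the same mechanism as the law of Erdős and Rényi (1970). Dörnemann and Dette (2024) study spectral statistics of a sample covariance matrix as processes in the sample size. Our contribution is the coupling that brings the regression risk within reach of such tools, and the constants and thresholds that follow from it.

### 1.4 Organization

Section 2 defines the model. Section 3 describes the risk path, Section 4 gives the lower bounds, and Section 5 treats progressive training. Section 6 concludes. Appendices A–D contain the remaining proofs.

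## 2 Preliminaries

### 2.1 Data model

**Assumption 2.1.** Fix $\rho>1$ and $\sigma,\Delta>0$, and let $p\to\infty$.

(i) Samples from task $i$ have covariates $\xi\sim N(0,I_p)$ and labels $\xi^\top\beta^{(i)}+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$. All covariates and noises are independent.

(ii) The vector $\beta^{(1)}$ is fixed. The shift $\delta=\beta^{(1)}-\beta^{(2)}\sim N(0,\Delta^2I_p/p)$ is independent of the covariates and noises.

(iii) The shift level satisfies

$$\frac{\sigma^2}{2\rho}<\Delta^2<\frac{\sigma^2\rho}{\rho-1}. \tag{2.1}$$

(iv) We have $n_2=\lfloor\rho p\rfloor$ and $N=\lfloor\bar xp\rfloor$, where $\bar x$ is a constant larger than the point $x_*$ of Proposition 2.2. The validation set has size $n_{\rm val}=\lfloor\nu p\rfloor$ for a constant $\nu>0$. We also allow $\nu=\infty$, which means $V_n=L_n$.

With $\Delta^2=2\mu^2$, the shift has the same law as in the random-effect model of Yang et al. (2021). The paths $L_n$ and $V_n$ depend on the model vectors only through $\delta$. Range (2.1) contains the whole intermediate regime of their Proposition 3.6, in which transfer turns from positive to negative.

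Let $\mathcal F_n$ be generated by $\delta$, the target and validation data, and the first $n$ source samples.

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $p^{-D}$ for large $p$. For random quantities, $X\simeq Y$ means that for every $\epsilon>0$, $|X-Y|\le p^{-1/2+\epsilon}$ w.o.p., uniformly in $n\le N$. By a union bound, such an estimate holds for all $n$ simultaneously. Constants $c,C>0$ do not depend on $p$ or $n$.

### 2.2 Limiting risk

For $x\ge0$, which stands for $n/p$, put

$$s=\rho+x,\qquad w=x/s,\qquad q=\sigma^2+\Delta^2w(1-w).$$

The limiting risk found by Yang et al. (2021) is

$$\ell(x)=\Delta^2w^2+\frac q{s-1}. \tag{2.2}$$

**Proposition 2.2.** *Under (2.1), there is $x_*>0$ such that $\ell'<0$ on $[0,x_*)$, $\ell'>0$ on $(x_*,\infty)$, and $\kappa:=\ell''(x_*)/2>0$.*

*Proof.* Differentiation gives

$$(s-1)^2\ell'(x)=\Delta^2\rho\Big[\rho-1-\Big(1-\frac1s\Big)^2\Big(\rho-3+\frac{4\rho}s\Big)\Big]-\sigma^2 .$$

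The right side equals $\Delta^2(\rho-1)/\rho-\sigma^2<0$ at $x=0$ and tends to $2\rho\Delta^2-\sigma^2>0$. Its derivative has the sign of $2\rho+6-12\rho/s$, which increases with $s$. Hence it has exactly one zero, and this zero is simple. □

We write $n_*=\lfloor x_*p\rfloor$.

### 2.3 Fluctuation parameters

Define the following functions of $x$:

$$r=\sigma^2+\Delta^2(1-w)^2+\frac q{s-1},\qquad \gamma=\frac{\Delta^2w(1-w)}s-\frac q{(s-1)^2},$$

$$\alpha=\frac{\Delta^2w^2}{s(s-1)}+\frac{q(s+1)}{s(s-1)^3}.$$

The fluctuations of the risk path and the validation path are governed by

$$v=4(r\alpha-\gamma^2),\qquad v_{\rm val}=\frac{4r(\sigma^2+\ell)}{\nu s(s-1)},\qquad \bar v=v+v_{\rm val}. \tag{2.3}$$

Appendix A shows that $v>0$.

Let $B$ be a two-sided standard Brownian motion. The function $u^2+B(u)$ has an almost surely unique minimizer $Z$ (Kim and Pollard, 1990), whose law is *Chernoff's distribution*. Put $\chi=\mathbb EZ^2\approx0.2636$ (Groeneboom and Wellner, 2001). An identity of Groeneboom states that $\mathbb E\min_u(u^2+B(u))=-3\chi$; see Janson (2013). By Brownian scaling, for any $a\ge0$,

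$$\operatorname*{argmin}_u\big(\kappa u^2+\sqrt a\,B(u)\big)\overset d=\Big(\frac a{\kappa^2}\Big)^{1/3}Z,\qquad \mathbb E\min_u\big(\kappa u^2+\sqrt a\,B(u)\big)=-3\chi\Big(\frac{a^2}\kappa\Big)^{1/3}. \tag{2.4}$$

## 3 Precise asymptotics of the risk path

We begin with the effect of one additional source sample.

**Theorem 3.1 (Random walk coupling).** *Under Assumption 2.1, $L_n\simeq\ell(n/p)$. Moreover, there are standard Gaussian vectors $(g_n,h_n,h_n')\in\mathbb R^3$, each $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, such that*

$$p(L_{n+1}-L_n)\simeq\ell'g_n^2+\sqrt v\,g_nh_n, \tag{3.1}$$

$$p(V_{n+1}-V_n)\simeq\ell'g_n^2+\sqrt v\,g_nh_n+\sqrt{v_{\rm val}}\,g_nh_n'. \tag{3.2}$$

*All coefficients are evaluated at $x=n/p$.*

The right sides are independent across $n$, although consecutive fits share almost all their data and the validation set is reused at every step.

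Over $k$ steps from $n_*$, the drift contributes about $\kappa k^2/p^2$ and the noise about $\sqrt{vk}/p$. These balance when $k$ is of order $p^{2/3}$.

**Theorem 3.2 (The best source sample size).** *Under Assumption 2.1, let $n_{\rm opt}$ minimize $L_n$ over $0\le n\le N$. Then*

$$\frac{n_{\rm opt}-x_*p}{p^{2/3}}\ \Rightarrow\ \Big(\frac{v(x_*)}{\kappa^2}\Big)^{1/3}Z .$$

The proofs are in Appendices A and B.

**Illustrative examples.** For the parameters of Section 1.1, the formulas give $x_*\approx2.0$, $\kappa\approx0.0026$ and $v(x_*)\approx0.0104$. The limit law then corresponds to a standard deviation of about $5.9\,p^{2/3}$. At $p=1000$, this is about $600$ samples around an optimum of about $2000$.

## 4 Lower bounds for choosing the sample size

A *rule* is any choice $\hat n\in\{0,\dots,N\}$, possibly randomized, computed from the source, target and validation data. It may also use $\beta^{(1)}$, $\sigma$ and $\Delta$. Let $t$ be the positive solution of

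$$\frac1t=\frac{\sigma^2}{\Delta^2}+\frac{\rho+\nu}{1+t}.$$

Put $\eta=\rho t/(1+t)$, which lies in $(0,1)$, and define

$$v_{\rm hid}=\frac{4\sigma^2r\,t\,(s^2-\eta)}{s(s-1)(s-\eta)^2}. \tag{4.1}$$

This is the part of $v$ that the data cannot reveal. In this section, all functions of $x$ are evaluated at $x_*$.

**Theorem 4.1 (Optimal regret).** *Suppose Assumption 2.1 holds with $\nu<\infty$. Then $0<v_{\rm hid}\le v$, and*

$$\lim_{p\to\infty}p^{2/3}\inf_{\hat n}\mathbb E\,\mathrm{Reg}(\hat n)=\frac{3\chi}{\kappa^{1/3}}\Big[v^{2/3}-(v-v_{\rm hid})^{2/3}\Big].$$

*The infimum over rules is attained by choosing the $\hat\beta_n$ closest to the posterior mean of $\beta^{(2)}$.*

The optimal rule uses $\beta^{(1)}$, $\sigma$ and $\Delta$, and the lower bound applies in particular to rules that do not know them. The theorem concerns selection among the pooled fits $\hat\beta_n$. It does not limit estimators of other forms.

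Next, we compare two natural choices: the minimizer of the limiting risk, and the minimizer of the validation error.

**Proposition 4.2 (Limit formula vs. validation).** *Under Assumption 2.1, let $\hat n_{\rm val}$ minimize $V_n$ over $0\le n\le N$. Then*

$$p^{2/3}\,\mathbb E\,\mathrm{Reg}(n_*)\to\frac{3\chi v^{2/3}}{\kappa^{1/3}},\qquad p^{2/3}\,\mathbb E\,\mathrm{Reg}(\hat n_{\rm val})\to\frac\chi{\kappa^{1/3}}\Big[3v^{2/3}+\frac{v_{\rm val}-3v}{\bar v^{1/3}}\Big].$$

*The second limit is smaller than the first if and only if*

$$\nu>\frac{4r(\sigma^2+\ell)}{3vs(s-1)} .$$

With access to the exact risk, an exhaustive search has zero regret. A procedure that returns the fit at which it stops still faces the same barrier.

**Proposition 4.3 (Stopping rules).** *Under Assumption 2.1, there is $c>0$ such that for all large $p$, every stopping time $T\le N$ of $(\mathcal F_n)$ satisfies $\mathbb P(\mathrm{Reg}(T)\ge p^{-2/3})\ge c$.*

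The proofs are in Appendix C.

**Illustrative examples.** For the parameters of Section 1.1, $v_{\rm val}\approx0.027/\nu$. Validation improves on $n_*$ only when the validation set has more than about $0.9p$ samples.

## 5 Implications for progressive training

By Theorem 3.1, a batch can raise the validation error by chance while the limiting risk is still falling. The exponential rate of this event is

$$I(x)=\frac12\log\Big(1+\frac{\ell'(x)^2}{\bar v(x)}\Big).$$

**Theorem 5.1 (Where progressive training stops).** *Suppose Assumption 2.1 holds, with $\nu\in(0,\infty]$. Let $T$ be the output of progressive training with batch size $b=b(p)$.*

*i) Suppose $b/\log p\to\omega\in[0,\infty)$. Let $x_\omega=\inf\{x\ge0:\omega I(x)<1\}$, so that $x_\omega<x_*$. Then $T/p\le x_\omega+o_{\mathbb P}(1)$, and*

$$\mathrm{Reg}(T)\ge\ell(x_\omega)-\ell(x_*)-o_{\mathbb P}(1).$$

*For all but finitely many $\omega$, $T/p\to x_\omega$ in probability.*

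*ii) If $\log p\ll b\ll p^{2/3}$, then*

$$\mathrm{Reg}(T)=(1+o_{\mathbb P}(1))\,\frac{\bar v(x_*)}{2\kappa}\cdot\frac{\log(p/b^{3/2})}b .$$

*iii) If $b\asymp p^{2/3}$, then $\mathrm{Reg}(T)=O_{\mathbb P}(p^{-2/3})$.*

*iv) If $p^{2/3}\ll b\ll p$, then $\kappa b^2/(20p^2)\le\mathrm{Reg}(T)\le4\kappa b^2/p^2$ with probability tending to one.*

The proof is in Appendix D. Passing to subsequences shows that, among $b=o(p)$, the regret is $O_{\mathbb P}(p^{-2/3})$ exactly when $b\asymp p^{2/3}$. The source data should therefore be divided into order $p^{1/3}$ batches.

**Illustrative examples.** For the parameters of Section 1.1 and $\nu=\infty$, we have $\ell'(0)=-0.0325$ and $v(0)\approx0.0769$, so $1/I(0)\approx147$. For $\omega<1/I(0)$, part i) gives $T=o_{\mathbb P}(p)$. The limiting risk is then that of ordinary least squares on the target alone. A finite validation set only raises this threshold.

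## 6 Conclusions

Near its minimum, the risk of pooled least squares behaves like a parabola plus a Brownian motion. This sets a limit of order $p^{-2/3}$ on the regret of choosing the source sample size, and it determines the batch size at which progressive training reaches that order.

Our proofs use Gaussian data, a common covariance and exact least squares. It would be interesting to find the corresponding constants under covariate shift, and to treat stages trained by stochastic gradient descent.

## A Proof of Theorem 3.1

Fix $n$. Let $X$ be the pooled design, with $M=n_2+n$ rows. Write $G=G_n=(X^\top X)^{-1}$ and $\theta=\hat\beta_n-\beta^{(2)}$. We use three standard facts.

1. W.o.p., the eigenvalues of $pG$ lie in $[c,C]$. Every fixed moment of $\|G\|$ is bounded for large $p$.
2. If $z$ is standard Gaussian and independent of a vector $y$ and a matrix $A$, then w.o.p. $|z^\top y|\le p^\epsilon\|y\|$ and $|z^\top Az-\operatorname{Tr}A|\le p^\epsilon\|A\|_F$.
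3. By eigenvalue rigidity for the Marchenko–Pastur law (Bloemendal et al., 2014), $p^{k-1}\operatorname{Tr}G^k\simeq m_k$ for $k\le3$, where

$$m_0=1,\qquad m_1=\frac1{s-1},\qquad m_2=\frac s{(s-1)^3},\qquad m_3=\frac{s(s+1)}{(s-1)^5}.$$

**Step 1: the current fit.** We claim that for $k=0,1,2$,

$$p^k\theta^\top G^k\theta\simeq\Delta^2w^2m_k+q\,m_{k+1},\qquad p^k\theta^\top G^k\delta\simeq\Delta^2w\,m_k. \tag{A.1}$$

Condition on $\delta$ and rotate so that $\delta=\|\delta\|e_1$. Note that $\|\delta\|\simeq\Delta$. Let $f$ be the first column of $X$, and let $J$ be the diagonal projection onto the source rows. Since $GX^\top f=e_1$,

$$\theta=w\delta+GX^\top y,\qquad y=\|\delta\|(J-wI)f+\varepsilon,$$

where $\varepsilon$ is the pooled noise vector. Fact 2 gives $\|y\|^2/M\simeq q$ and $f^\top y/\|f\|^2\simeq0$. Let $y_\perp$ be the component of $y$ orthogonal to $f$, and put $\phi=\sqrt M\,GX^\top y_\perp/\|y_\perp\|$. Then

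$$\theta=w\delta+c_1e_1+c_2\phi,\qquad c_1\simeq0,\quad c_2\simeq\sqrt q. \tag{A.2}$$

The other columns of $X$ are independent of $(f,y)$ and rotation invariant in $\mathbb R^M$. Hence the conditional law of $(G,\phi)$ given $(f,y)$ depends only on $\|f\|$. To estimate $(G,\phi)$, we may therefore replace $y$ by a standard Gaussian vector independent of $X$.

After this replacement, $GX^\top y=G^{1/2}z$, with $z\sim N(0,I_p)$ independent of $G$. Thus $\phi=c_3G^{1/2}z+c_4e_1$, where $c_3\simeq1$ and $c_4\simeq0$. Facts 1–3 give

$$p^k\phi^\top G^k\phi\simeq m_{k+1},\qquad p^ke_1^\top G^k\phi\simeq0,\qquad p^ke_1^\top G^ke_1\simeq m_k,$$

where the last estimate also uses the rotation invariance of $G$. Substituting (A.2) proves (A.1). The case $k=0$ gives $L_n\simeq\ell$ and $\sigma^2+\|\delta-\theta\|^2\simeq r$.

**Step 2: one more sample.** Let $\xi$ be the next source covariate, with noise $\varepsilon'$. Its prediction error is $e=\xi^\top(\delta-\theta)+\varepsilon'$. By the Sherman–Morrison formula,

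$$\hat\beta_{n+1}-\hat\beta_n=\frac{G\xi\,e}{1+\xi^\top G\xi}.$$

We have $\xi^\top G\xi\simeq m_1$ and $p\,\xi^\top G^2\xi\simeq m_2$. For an $\mathcal F_n$-measurable vector $y$, define

$$a(y)=p(1-1/s)\,y^\top G\xi .$$

If $\|y\|\le C$ w.o.p., it follows that

$$p\Big[2y^\top(\hat\beta_{n+1}-\hat\beta_n)+\|\hat\beta_{n+1}-\hat\beta_n\|^2\Big]\simeq2a(y)e+\frac{e^2}{s(s-1)}. \tag{A.3}$$

For $y=\theta$, the left side is $p(L_{n+1}-L_n)$. Given $\mathcal F_n$, the pair $(e,a(\theta))$ is exactly centered Gaussian. By (A.1), its conditional covariance satisfies

$$\operatorname{Var}e\simeq r,\qquad \operatorname{Cov}(e,a(\theta))\simeq\gamma,\qquad\operatorname{Var}a(\theta)\simeq\alpha .$$

Since $a(\theta)$ does not involve $\varepsilon'$, the Cauchy–Schwarz inequality gives $\gamma^2\le(r-\sigma^2)\alpha$ in the limit. Hence $v\ge4\sigma^2\alpha>0$.

Apply Gram–Schmidt to $(e,a(\theta))$ conditionally on $\mathcal F_n$. In a degenerate case, complete the system by any measurably chosen orthonormal linear forms in $(\xi,\varepsilon'/\sigma)$. This produces a standard Gaussian pair $(g_n,h_n)$, independent of $\mathcal F_n$, with

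$$e\simeq\sqrt r\,g_n,\qquad a(\theta)\simeq\frac\gamma{\sqrt r}\,g_n+\sqrt{\alpha-\gamma^2/r}\;h_n .$$

The right side of (A.3) becomes $\big(2\gamma+\frac r{s(s-1)}\big)g_n^2+\sqrt v\,g_nh_n$. Using $w'=(1-w)/s$ and $r=qs/(s-1)+\Delta^2(1-w)(1-2w)$, we find

$$2\gamma+\frac r{s(s-1)}=\frac{2\Delta^2w(1-w)}s+\frac{\Delta^2(1-w)(1-2w)}{s(s-1)}-\frac q{(s-1)^2}=\ell' .$$

This proves (3.1).

**Step 3: the validation path.** If $\nu=\infty$, take any further orthonormal form as $h_n'$. Otherwise, put

$$\psi=\frac1{n_{\rm val}}X_{\rm val}^\top(X_{\rm val}\theta-\varepsilon_{\rm val})-\theta .$$

Then

$$V_{n+1}-V_n=2(\theta+\psi)^\top(\hat\beta_{n+1}-\hat\beta_n)+\frac{\|X_{\rm val}(\hat\beta_{n+1}-\hat\beta_n)\|^2}{n_{\rm val}} .$$

The fits are independent of $X_{\rm val}$, so the last term is $\|\hat\beta_{n+1}-\hat\beta_n\|^2$ times a factor $\simeq1$.

Condition on $\delta$ and the training data. The component of $\psi$ along $\theta$ is $\simeq0$. Given also $X_{\rm val}\theta$ and $\varepsilon_{\rm val}$, the component orthogonal to $\theta$ is isotropic Gaussian with coordinate variance $V_n/n_{\rm val}$, and $V_n\simeq\sigma^2+\ell$. Therefore $\|\psi\|\le C$ w.o.p., and

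$$p\,\psi^\top G(\delta-\theta)\simeq0,\qquad p^2\psi^\top G^2\theta\simeq0,\qquad p^2\psi^\top G^2\psi\simeq\frac{(\sigma^2+\ell)m_2}\nu .$$

One more Gram–Schmidt step gives $2a(\psi)e\simeq\sqrt{v_{\rm val}}\,g_nh_n'$. Now (A.3) with $y=\theta+\psi$ proves (3.2). □

## B Localization and proof of Theorem 3.2

**Lemma B.1.** *Suppose that*

$$p(Q_{n+1}-Q_n)\simeq\ell'(n/p)+D_n,$$

*where $D_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[D_n\mid\mathcal F_n]=0$, and each moment of $D_n$ is bounded uniformly in $n$ and $p$. For $n=n_*+up^{2/3}$, put $U_p(u)=p^{2/3}(Q_n-Q_{n_*})$, and interpolate linearly.*

*(a) There is a random $K_p\ge1$, with each moment bounded uniformly in $p$, such that w.o.p., for all $n$,*

$$\big|U_p(u)-p^{2/3}(\ell(n/p)-\ell(x_*))\big|\le K_p(1+|u|). \tag{B.1}$$

*On this event, $|U_p(u)|\le CK_p(1+u^2)$, and $U_p(u)\le1$ implies $|u|\le CK_p$.*

*(b) Suppose also that $\mathbb E[D_n^2\mid\mathcal F_n]\to a$ in probability, uniformly for bounded $u$, where $a$ is a constant. Then $U_p$ converges in law, locally uniformly, to $\kappa u^2+\sqrt aB(u)$, jointly with its minimizer and its minimum. If moreover $\mathbb E\max_nQ_n^2\le p^C$, then $\mathbb E\min U_p\to-3\chi(a^2/\kappa)^{1/3}$.*

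*Proof.* Let $W_p(u)$ be $p^{-1/3}$ times the signed sum of the $D_j$ between $n_*$ and $n$. Summing the hypothesis gives, w.o.p. for all $n$,

$$U_p(u)=p^{2/3}(\ell(n/p)-\ell(x_*))+W_p(u)+O\big(p^{-1/3}+|u|p^{-1/6+\epsilon}\big). \tag{B.2}$$

Apply Burkholder's maximal inequality from the left end of the window $|u|\le2^j$. It bounds the $L^k$ norm of $\sup_{|u|\le2^j}|W_p(u)|$ by $C_k2^{j/2}$. Summing over $j\ge0$ with weights $2^{-j}$ shows that $\sup_u|W_p(u)|/(1+|u|)$ has bounded moments. This proves (B.1). By Proposition 2.2, the first term of (B.2) lies between $cu^2-1$ and $Cu^2+1$, which gives the rest of (a).

For (b), the first term of (B.2) converges locally uniformly to $\kappa u^2$. The martingale invariance principle (Hall and Heyde, 1980) gives $W_p\Rightarrow\sqrt aB$ on every bounded window. Its Lindeberg condition follows from the moment bounds. The minimizers are tight by (a), and the limit has a unique minimizer. Hence the minimizer and the minimum converge jointly with the process.

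On the event in (a), $|\min U_p|\le CK_p^3$, which is uniformly integrable. The complement contributes $o(1)$ to the expectation by the Cauchy–Schwarz inequality. □

Theorem 3.1 shows that the lemma applies to $L_n$, with $D_n=\ell'(g_n^2-1)+\sqrt v\,g_nh_n$ and $a=v(x_*)$. The bound $\mathbb E\max_nL_n^2\le p^C$ follows from Fact 1. Theorem 3.2 now follows from (2.4). □

The lemma also applies to $V_n$, with $a=\bar v(x_*)$. We write $U_p^L$ and $U_p^V$ for the two rescaled paths.

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**Step 1: the optimal rule.** Let $S_2$ and $S_{\rm val}$ be the Gram matrices of the target and validation covariates. Put $\lambda=\sigma^2/\Delta^2$ and

$$R=(S_2+S_{\rm val}+\lambda pI)^{-1}.$$

Since $\beta^{(1)}$ is fixed, the source data are independent of $\beta^{(2)}$ and of the other data. Given all the data, we thus have $\beta^{(2)}=\tilde\beta+\zeta$, where $\zeta\sim N(0,\sigma^2R)$ and the posterior mean $\tilde\beta$ is $\mathcal F_0$-measurable. With $P_n=\|\hat\beta_n-\tilde\beta\|^2$,

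$$\mathbb E[L_n\mid\text{data}]=P_n+\sigma^2\operatorname{Tr}R .$$

So the optimal rule minimizes $P_n$. Applying this identity also at $n_*$ gives

$$\inf_{\hat n}\mathbb E\,\mathrm{Reg}(\hat n)=\mathbb E\min_n(P_n-P_{n_*})-\mathbb E\min_n(L_n-L_{n_*}). \tag{C.1}$$

It remains to show that Lemma B.1 applies to $P_n$ with $a=v-v_{\rm hid}$.

**Step 2: the increments of $P_n$.** Let $\tilde\theta=\hat\beta_n-\tilde\beta$, so that $\theta=\tilde\theta-\zeta$. The quantities $G$, $\tilde\theta$ and $\delta-\theta=\beta^{(1)}-\hat\beta_n$ are functions of the data. Since $\|R\|\le1/(\lambda p)$, Fact 2 applied to $\zeta$ gives $\|\tilde\theta\|\le C$ w.o.p., and

$$p\,\zeta^\top G(\delta-\theta)\simeq0,\qquad p^2\zeta^\top G^2\tilde\theta\simeq0,\qquad p^2\zeta^\top G^2\zeta\simeq\sigma^2H_n,$$

where $H_n=p^2\operatorname{Tr}(RG_n^2)$. Hence, conditionally on $\mathcal F_n$,

$$\operatorname{Cov}(e,a(\tilde\theta))\simeq\gamma,\qquad\operatorname{Var}a(\tilde\theta)\simeq\alpha-(1-1/s)^2\sigma^2H_n .$$

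Apply (A.3) with $y=\tilde\theta$, and Gram–Schmidt to $(e,a(\tilde\theta))$. We obtain

$$p(P_{n+1}-P_n)\simeq\ell'g_n^2+\sqrt{\tilde v_n}\,g_n\tilde h_n ,$$

where $(g_n,\tilde h_n)$ is standard Gaussian and independent of $\mathcal F_n$. The coefficient $\tilde v_n\ge0$ is four times the determinant of the conditional covariance of $(e,a(\tilde\theta))$. It is $\mathcal F_n$-measurable and satisfies

$$\tilde v_n\simeq v-4\sigma^2r(1-1/s)^2H_n . \tag{C.2}$$

Truncating $\tilde v_n$ at $1+\max_{[0,\bar x]}v$ changes nothing w.o.p. and gives the moment bounds needed in Lemma B.1. Fact 1 gives $\mathbb E\max_nP_n^2\le p^C$.

**Step 3: the limit of $H_n$.** The matrix $G_n^2-G_{n_*}^2$ has rank at most $2|n-n_*|$. Thus $|H_n-H_{n_*}|\le C|n-n_*|/p$ w.o.p., and it suffices to treat $n=n_*$.

Write $\operatorname{tr}=p^{-1}\operatorname{Tr}$. We use the following deterministic equivalent (Rubio and Mestre, 2011). Let $S$ be a standard Wishart matrix with $yp+O(1)$ degrees of freedom. Let $A\succeq0$ and $\Theta$ have bounded norm and be independent of $S$. For $z>0$, put $F=(A+S/p+z)^{-1}$. Then, almost surely,

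$$\operatorname{tr}\Theta F-\operatorname{tr}\Theta\Big(A+z+\frac y{1+\operatorname{tr}F}\Big)^{-1}\to0 . \tag{C.3}$$

Take $A=S_2/p$ and $\bar G(z)=(X^\top X/p+z)^{-1}$. By the Marchenko–Pastur law, $\operatorname{tr}(pR)\to t$ and $\operatorname{tr}\bar G(z)\to k=k(z)$, where $1/k=z+s/(1+k)$. In particular, $k(0)=m_1$ and $k'(0)=-m_2$.

Apply (C.3) first to the validation covariates and then to the source covariates. In $\operatorname{tr}(pR\,\bar G(z))$, this replaces the two factors by $(A+\omega_1)^{-1}$ and $(A+\omega_2)^{-1}$, where

$$\omega_1=\lambda+\frac\nu{1+t}=\frac1t-\frac\rho{1+t},\qquad\omega_2=z+\frac{x_*}{1+k}=\frac1k-\frac\rho{1+k}.$$

By (C.3) with $\Theta=I$, these two resolvents have normalized traces tending to $t$ and $k$. Whenever $k\ne t$, the resolvent identity yields

$$\operatorname{tr}(pR\,\bar G(z))\to\frac{t-k}{\omega_2-\omega_1}=\frac t{1/k-\eta/(1+k)} .$$

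By Fact 1, the left side is eventually analytic and uniformly bounded on a half-plane $\operatorname{Re}z>-c$. Vitali's theorem allows differentiation at $z=0$, and gives

$$H_{n_*}\to m_2\,t\,\frac{s^2-\eta}{(s-\eta)^2}.$$

By (C.2), $\tilde v_n\to v-v_{\rm hid}$ uniformly for $|n-n_*|=O(p^{2/3})$. In particular $v_{\rm hid}\le v$, and $v_{\rm hid}>0$ because $\eta<1<s$. Applying Lemma B.1 to both terms of (C.1) completes the proof. □

### C.2 Proof of Proposition 4.2

The first limit is Lemma B.1(b) for $L_n$.

The terms $g_nh_n$ and $g_nh_n'$ are uncorrelated. By the invariance principle, $(U_p^L,U_p^V)$ converges jointly to

$$U^L=\kappa u^2+\sqrt vB_1,\qquad U^V=\kappa u^2+\sqrt vB_1+\sqrt{v_{\rm val}}B_2=:\kappa u^2+\sqrt{\bar v}B,$$

where $B_1$ and $B_2$ are independent. Let $\tau$ minimize $U^V$. Lemma B.1(a), applied to both paths, gives uniform integrability as before, so

$$p^{2/3}\,\mathbb E(L_{\hat n_{\rm val}}-L_{n_*})\to\mathbb EU^L(\tau).$$

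Put $\bar c=\chi(\bar v^2/\kappa)^{1/3}$. By (2.4), $\kappa\,\mathbb E\tau^2=\bar c$ and $\mathbb EU^V(\tau)=-3\bar c$. Hence $\mathbb E\sqrt{\bar v}B(\tau)=-4\bar c$. Since $\mathbb E[\sqrt vB_1\mid B]=(v/\bar v)\sqrt{\bar v}B$, we get

$$\mathbb EU^L(\tau)=\bar c\,(1-4v/\bar v).$$

Adding the first limit gives the second. The stated condition on $\nu$ is $v_{\rm val}<3v$. □

### C.3 Proof of Proposition 4.3

By Lemma B.1(a), there is a constant $K$ such that, with probability at least $3/4$, $L_n-L_{n_*}>p^{-2/3}$ for all $n$ with $|n-n_*|>Kp^{2/3}$. Let $E=\{|T-n_*|\le Kp^{2/3}\}$. If $\mathbb P(E)\le1/2$, the claim holds with $c=1/4$.

Suppose instead that $\mathbb P(E)>1/2$, and put $k=\lceil p^{2/3}\rceil$. On $E$, we have $T+k\le N$. Because $T$ is a stopping time, the pairs $(g_{T+j},h_{T+j})$, $0\le j<k$, are independent standard Gaussians given $\mathcal F_T$. The sum of the corresponding right sides of (3.1) has conditional mean $O(p^{1/3})$ and conditional variance $(v+o(1))p^{2/3}$.

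By the Berry–Esseen theorem, this sum is below $-2p^{1/3}$ with conditional probability bounded away from zero. The accumulated error in (3.1) is $o(p^{1/3})$ w.o.p. So $L_{T+k}\le L_T-p^{-2/3}$ with probability bounded away from zero. □

## D Proof of Theorem 5.1

**Lemma D.1.** *Let $S=\sum_{j=1}^b(-zg_j^2+g_jh_j)$, where all $g_j,h_j$ are independent standard Gaussians and $0\le z\le z_0$. There is $c=c(z_0)>0$ such that for all $b\ge1$,*

$$\mathbb P(S>-\sqrt b)\le(1+z^2)^{-b/2}e^{z\sqrt b},\qquad\mathbb P(S>\sqrt b)\ge c\,(1+z^2)^{-b/2}e^{-2z\sqrt b}.$$

*Proof.* A summand has moment generating function $y\mapsto(1+2yz-y^2)^{-1/2}$. Markov's inequality at $y=z$ gives the first bound.

Under the law tilted by $e^{zS}$, the summands are independent copies of $gh/\sqrt{1+z^2}$, as their moment generating function shows. The tilted probability of $\{\sqrt b<S\le2\sqrt b\}$ is then at least $c$. This follows from the central limit theorem for large $b$, and from positivity of the density for the remaining $b$. Undoing the tilt gives the second bound. □

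**Reduction to independent batches.** Suppose $b=o(p^{2/3})$. In (3.2), combine the last two terms as $\sqrt{\bar v}\,g_n\bar h_n$, with $\bar h_n$ standard Gaussian. For a batch starting at $n=xp\le x_*p$, freeze the coefficients at $x$. They vary by $O(b/p)$ within the batch. With probability tending to one, every batch satisfies $\sum_j(g_j^2+\bar h_j^2)\le C(b+\log p)$. The total error in a batch is then at most

$$bp^{-1/2+\epsilon}+C\frac bp(b+\log p)=o(\sqrt b).$$

Thus, simultaneously for all these batches,

$$p(V_{n+b}-V_n)=\sqrt{\bar v(x)}\,\big(S^{(n)}+o(\sqrt b)\big).$$

The $S^{(n)}$ are independent sums of the form in Lemma D.1, with $z=-\ell'(x)/\sqrt{\bar v(x)}$. A batch cannot trigger a stop unless $S^{(n)}>-\sqrt b$, and it must trigger one if $S^{(n)}>\sqrt b$. Both events have probability

$$\exp\Big(-bI(x)+O\big(1+\sqrt{bI(x)}\big)\Big). \tag{D.1}$$

**Part i).** Fix $\epsilon>0$. There is an interval inside $(x_\omega,x_\omega+\epsilon)\cap(0,x_*)$ on which $\omega I\le1-c$ for some $c>0$. It contains $p^{1-o(1)}$ batches. By (D.1), each independently forces a stop with probability at least $p^{-1+c-o(1)}$. So $T/p\le x_\omega+\epsilon$ with probability tending to one. The regret bound follows from $L_n\simeq\ell(n/p)$ and Proposition 2.2.

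The function $\ell'^2/\bar v$ is rational and nonconstant, so $I$ has finitely many local minima on $[0,x_*]$. If $1/\omega$ is not the value at one of them, then $\omega I>1$ on $[0,x_\omega)$. Hence $\omega I\ge1+c$ on $[0,x_\omega-\epsilon]$, and the sum of (D.1) over this range tends to zero. This gives $T/p\to x_\omega$.

**Part ii).** Put

$$\Lambda=\log(p/b^{3/2}),\qquad d=\sqrt{\frac{\bar v(x_*)\Lambda}{2\kappa^2b}} .$$

Then $\Lambda\to\infty$ and $d\to0$. Write $x=x_*-yd$. Taylor expansion gives $bI(x)=(1+O(yd))\,y^2\Lambda$. The number of batches per unit of $y$ is $pd/b\asymp e^\Lambda\sqrt\Lambda$.

Fix $\epsilon\in(0,1/2)$, and then a small constant $c_0>0$. The batches with $x\le x_*-c_0$ have total stopping probability at most $Cpe^{-cb}\to0$. For the other batches with $y\ge1+\epsilon$, (D.1) is at most $e^{-y^2\Lambda/(1+\epsilon)}\le e^{-y\Lambda}$. Their total is $O(\sqrt\Lambda\,e^{-\epsilon\Lambda})\to0$.

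On the other hand, for large $p$, at least $e^\Lambda$ batches have $y\in[1-2\epsilon,1-\epsilon]$. Each independently forces a stop with probability at least $e^{-(1-\epsilon)\Lambda}$. Since $b/p=o(d)$, we conclude that

$$T/p=x_*-(1+o_{\mathbb P}(1))\,d .$$

Finally, $dp^{1/3}\to\infty$. So (B.1) gives $\mathrm{Reg}(T)=(1+o_{\mathbb P}(1))\kappa d^2$, which is the claim.

**Parts iii) and iv).** Suppose $cp^{2/3}\le b=o(p)$. Consider a batch with midpoint $x_*p+yb$, where $|y|\ge1/4$. By Proposition 2.2, the sum of $\ell'$ over the batch has the sign of $y$ and magnitude at least $c|y|b^2/p$. For $|y|\le1$ this follows from Taylor expansion. For $|y|>1$ it follows from $|\ell'(x)|\ge c|x-x_*|$ on $[0,\bar x]$.

The accumulated error in (3.2) is $o(b^2/p)$, and the centered sum has variance $O(b)$. By Chebyshev's inequality, the probability that some batch with $|y|\ge y_0\ge1/4$ changes $V$ in the direction opposite to the sign of $y$ is at most

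$$o(1)+\sum_{|y|\ge y_0}\frac{Cp^2}{y^2b^3}\le o(1)+\frac{Cp^2}{y_0b^3}.$$

If $b\asymp p^{2/3}$, taking $y_0$ large gives $T-n_*=O_{\mathbb P}(p^{2/3})$. Lemma B.1(a) then proves iii).

If $b\gg p^{2/3}$, take $y_0=1/4$. With probability tending to one, the stopping batch has $-1/4<y<5/4$, so $b/4\le T-x_*p\le7b/4$. By (B.1), $\mathrm{Reg}(T)=(1+o_{\mathbb P}(1))\,\kappa(T/p-x_*)^2$, which proves iv). □
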